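\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\cp}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\av}[1]{\langle #1\rangle_{\nu}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Residual autocorrelations of periodic vector autoregressions
with dependent errors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Boubacar Ma\"{\i}nassara and Ursu on
the limit law of the residual autocovariances and autocorrelations of a periodic
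vector autoregression (PVAR) whose errors are uncorrelated but may be dependent.
The assumptions are unchanged. An algebraic identity writes the residual
autocovariances, up to end terms, as a convergent matrix times one sample mean.
That mean is a martingale average plus a telescoping term. Constrained and
unconstrained fits are handled together, jointly over the seasons, and the limit
laws of the portmanteau statistics follow. We use neither a central limit
theorem for mixing sequences nor any earlier result on the estimators.
\end{abstract}

\section{Introduction}

Periodic vector autoregressions describe multivariate series whose dynamics
change with the season. A fitted model is usually checked through its residual
autocorrelations, by a portmanteau test in the manner of \citet{BP70} and
\citet{Ho80}. For periodic models with independent errors, such tests were
developed by \citet{McL94}, \citet{UD09} and \citet{DL13}.

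If the errors are only uncorrelated, the model is called weak, and the usual
chi-squared approximation can fail. The correct limits were found by
\citet{FRZ05} for ARMA models, by \citet{FR07} for VAR models and by
\citet{BM11} for VARMA models. Least squares estimation of weak PVAR models is
treated by \citet{BMU23} and, with constraints across seasons and a more
demanding mixing rate, by \citet{DJ24}. \citet[Theorem~4.1]{BMU24} obtained the
joint normal limit of the residual autocovariances and autocorrelations of a
weak PVAR model. Their Theorems 4.2--4.4 give the constrained version and the
consequences for portmanteau tests.

The established proof starts from the limit theory of the estimator, finds its
joint law with the autocovariances of the noise, and passes to the residuals by
stochastic expansions. Most of the work lies in the first stage, because the
products of errors and lagged observations need not be strongly mixing
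(Remark~\ref{rem:notmixing}). The standard remedy is to truncate the moving
average representation and apply the mixing central limit theorem (CLT) of
\citet{I62} or \citet{H84}. One must then bound the variance of the remainder
uniformly in the sample size, show that the truncated long-run variances
converge, and interchange two limits. See \citet[Lemmas 3 and 4]{FZ98} and, for
a recent use of this scheme, \citet{BBR26}.

Our aim is to prove Theorems 4.1--4.4 of \citet{BMU24} without these stages. Two
observations suffice. First, the regressors, the lagged errors and the lagged
residuals are all linear functions of one finite vector $Z_t$ of past
observations. The normal equations therefore factor the residual autocovariances
through the sample mean of $Z_t\otimes\eps_t$, and no rate or limit law for the
estimator is needed. Second, one covariance bound splits $Z_t\otimes\eps_t$,
taken year by year, into a martingale difference and a telescoping term. A
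convexity argument of a few lines gives the variance of the martingale
difference. The external tools are then the ergodic theorem, Davydov's
inequality and the CLT for stationary martingale differences.

Several ingredients are borrowed. The treatment of residual autocorrelations by
regression algebra is in the spirit of \citet{Du70} and \citet{CH92}. The
martingale decomposition is due to \citet{G69}. Steps 2 and 3 of
Appendix~\ref{app:clt} reprove a case of his criterion for the CLT, a case also
covered by \citet{DR00}. A covariance bound that grows linearly with the lag and
is absorbed by geometric weights, as in our Step 1, is a device of the weak ARMA
literature \citep[see][]{FRZ05}. Square integrability of the martingale part has
been obtained by other means, for instance by \citet{EJ85} and \citet{Li96}. We
get it, together with the value of the variance, from the loss function of
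\citet{Hu64}; we know of no reference for this shortcut.

Section~\ref{sec:model} sets out the model and the tools, and
Section~\ref{sec:est} the estimators. The results are stated in
Section~\ref{sec:res}, and Section~\ref{sec:concl} concludes. Complete proofs
are in the appendix.

\section{Weak periodic vector autoregressions and assumptions}\label{sec:model}

Fix a period $s\ge1$. We write a date as $t=ns+\nu$, with year $n\in\mathbb Z$
and season $\nu\in\{1,\dots,s\}$, and read seasonal arguments modulo $s$. The
$d$-dimensional process $(Y_t)$ satisfies
\begin{equation}\label{pvar}
Y_t=\sum_{k=1}^{p(\nu)}\Phi_k(\nu)Y_{t-k}+\eps_t .
\end{equation}
Let $\eps_n^*=(\eps_{ns+s}^\top,\dots,\eps_{ns+1}^\top)^\top$ and define $Y_n^*$
likewise. Stacking the $s$ equations of year $n$ gives
$\Phi_0^*Y_n^*=\sum_{k=1}^{p^*}\Phi_k^*Y_{n-k}^*+\eps_n^*$, where $\Phi_0^*$ is
block upper triangular with identity diagonal blocks. Put
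$\cF_n=\sigma(\eps_j^*:j\le n)$, $\cF^n=\sigma(\eps_j^*:j\ge n)$ and
\[
\alpha(h)=\sup\bigl\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:
A\in\cF_0,\ B\in\cF^h\bigr\}.
\]
The assumptions are those of \citet{BMU24}.
\begin{description}
\item[(A0)] $\E\eps_t=0$, the matrix $\E(\eps_t\eps_t^\top)=\Sigma(\nu)$ is
nonsingular, and $\E(\eps_t\eps_{t'}^\top)=0$ for $t\ne t'$.
\item[(A1)] $\det(\Phi_0^*-\sum_{k=1}^{p^*}\Phi_k^*z^k)\ne0$ for $|z|\le1$.
\item[(A2)] $(\eps_n^*)$ is strictly stationary and ergodic.
\item[(A3)] For some $\kappa>0$, $\E\|\eps_n^*\|^{4+2\kappa}<\infty$ and
$\sum_{h\ge0}\alpha(h)^{\kappa/(2+\kappa)}<\infty$.
\end{description}
As usual, $(Y_t)$ is the causal solution of \eqref{pvar}. The inverse of the
matrix polynomial in (A1) is analytic on a disc of radius greater than one.
Hence, for some $\rho\in(0,1)$,
\begin{equation}\label{ma}
Y_t=\sum_{i\ge0}F_i(\nu)\eps_{t-i},\qquad F_0(\nu)=I_d,\qquad
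\|F_i(\nu)\|\le C\rho^i .
\end{equation}
Here and below, $C$ is a finite constant that may change from line to line, and
$\|\cdot\|_r$ is the $L^r$ norm. Normal laws may be degenerate.

By (A2), any fixed measurable function of $(\eps_n^*,\eps_{n-1}^*,\dots)$ defines
a stationary ergodic sequence in $n$. Besides the ergodic theorem, we use two
classical facts.
\begin{description}
\item[Covariance inequality] \citep{D68}. Let $r>2$ and $h\ge1$. If $U$ is
$\cF_0$-measurable and $U'$ is $\cF^h$-measurable, both in $L^r$, then
$|\mathrm{Cov}(U,U')|\le C\alpha(h)^{1-2/r}\|U\|_r\|U'\|_r$, with $C$ universal.
\item[Martingale CLT] \citep{B61}. If $(m_n)$ is a real, stationary, ergodic
martingale difference sequence with $\E m_1^2<\infty$, then
$N^{-1/2}\sum_{n=0}^{N-1}m_n\cd\cN(0,\E m_1^2)$.
\end{description}

\section{Least squares estimation of weak PVAR models}\label{sec:est}

The data consist of the years $n=0,\dots,N-1$ and the initial values needed for
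the regressions. Averages over one season are denoted by
\[
\av{a}=\frac1N\sum_{n=0}^{N-1}a_{ns+\nu}.
\]
Let $X_t=(Y_{t-1}^\top,\dots,Y_{t-p(\nu)}^\top)^\top$ and
$\beta(\nu)=\vect(\Phi_1(\nu),\dots,\Phi_{p(\nu)}(\nu))$, so that
$Y_t=(X_t^\top\otimes I_d)\beta(\nu)+\eps_t$. We allow a linear constraint
\[
\beta(\nu)=R(\nu)\xi(\nu)+b(\nu),
\]
where $R(\nu)$ and $b(\nu)$ are known and $R(\nu)$ has full column rank.

Let $\tilde\Sigma(\nu)$ be $\Sigma(\nu)$ itself or any symmetric consistent
estimator of it, and let $\hat\xi(\nu)$ be the generalized least squares
estimator with weight $\tilde\Sigma^{-1}(\nu)$. Its normal equations read
\begin{equation}\label{normal}
\hat\xi(\nu)-\xi(\nu)=\hat H(\nu)\av{X\otimes\eps},
\end{equation}
where
\[
\hat H(\nu)=\Bigl[R^\top(\nu)\bigl\{\av{XX^\top}\otimes
\tilde\Sigma^{-1}(\nu)\bigr\}R(\nu)\Bigr]^{-1}
R^\top(\nu)\bigl\{I_{dp(\nu)}\otimes\tilde\Sigma^{-1}(\nu)\bigr\}.
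\]
Set $\hat\beta(\nu)=R(\nu)\hat\xi(\nu)+b(\nu)$. Define $H(\nu)$ like
$\hat H(\nu)$, with $\Omega(\nu)=\E(X_tX_t^\top)$ and $\Sigma(\nu)$ in place of
$\av{XX^\top}$ and $\tilde\Sigma(\nu)$.

Unconstrained least squares is the case $R(\nu)=I$, $b(\nu)=0$. The weight then
cancels, and $H(\nu)=\Omega^{-1}(\nu)\otimes I_d$. If $p(\nu)=0$, there is
nothing to estimate in season $\nu$, and all terms containing $H(\nu)$ or
$\hat H(\nu)$ are zero. We shall see that every random matrix that we invert has
a nonsingular limit. The statistics may be defined arbitrarily on the event, of
vanishing probability, where an inverse does not exist.

\section{Checking the adequacy of weak PVAR models}\label{sec:res}

\subsection{Limit law of the residual autocovariances and autocorrelations}

Fix $M\ge1$. The residuals are
$\hat\eps_t=Y_t-(X_t^\top\otimes I_d)\hat\beta(\nu)$, and their autocovariances
are
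\[
\hat C(h;\nu)=\frac1N\sum_{n=h}^{N-1}\hat\eps_{ns+\nu}\hat\eps_{ns+\nu-h}^\top,
\qquad
\hat c(\nu)=\vect\bigl(\hat C(1;\nu),\dots,\hat C(M;\nu)\bigr).
\]
In these sums, the finitely many residuals that involve an initial value may be
replaced by zero, as they are in \citet{BMU24}. Put
\begin{align*}
\hat J(\nu)&=\diag\{\hat C(0;\nu-1),\dots,\hat C(0;\nu-M)\}\otimes\hat C(0;\nu),\\
J(\nu)&=\diag\{\Sigma(\nu-1),\dots,\Sigma(\nu-M)\}\otimes\Sigma(\nu).
\end{align*}
Let $\hat D(\nu)$ and $D(\nu)$ be the diagonal matrices formed from the square
roots of the diagonal entries of $\hat J(\nu)$ and $J(\nu)$. The vector of
residual autocorrelations is $\hat r(\nu)=\hat D^{-1}(\nu)\hat c(\nu)$. We write
$\hat c$ and $\hat r$ for the vectors stacked over $\nu=1,\dots,s$, and $J$ and
$D$ for the corresponding block diagonal matrices.

To describe the limit, let
\[
u_t=(\eps_{t-1}^\top,\dots,\eps_{t-M}^\top)^\top,\qquad
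\Upsilon_M(\nu)=-\E(u_tX_t^\top)\otimes I_d,\qquad
B(\nu)=\Upsilon_M(\nu)R(\nu),
\]
and
\begin{equation}\label{w}
W_{1,t}=H(\nu)(X_t\otimes\eps_t),\qquad W_{2,t}=u_t\otimes\eps_t,\qquad
w_t=W_{2,t}+B(\nu)W_{1,t}.
\end{equation}
The long-run covariance of two centered sequences between seasons $\nu$ and
$\nu'$ is
\[
\Lambda_{\nu\nu'}(x,y)=\sum_{h\in\mathbb Z}\E\bigl(x_{\nu}\,y_{\nu'-hs}^\top\bigr).
\]
In particular, we set
\[
\Theta_{\nu\nu'}=\Lambda_{\nu\nu'}(W_1,W_1),\qquad
G_{\nu\nu'}=\Lambda_{\nu\nu'}(W_1,W_2),\qquad
V_{\nu\nu'}=\Lambda_{\nu\nu'}(W_2,W_2).
\]

The argument is organized around the vector
\[
Z_t=(Y_{t-1}^\top,\dots,Y_{t-L}^\top)^\top,\qquad L=M+\max_\nu p(\nu).
\]
The first proposition reduces the problem to the mean of $Z_t\otimes\eps_t$, and
the second gives the limit law of that mean.

\begin{proposition}\label{prop:factor}
Assume {\rm(A0)--(A2)}. For each $\nu$ there are random matrices $\hat T(\nu)$
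and a constant matrix $T(\nu)$ such that
\[
\hat c(\nu)=\hat T(\nu)\av{Z\otimes\eps}+O_{\mathbb P}(N^{-1}),\qquad
\hat T(\nu)\cp T(\nu),\qquad T(\nu)(Z_t\otimes\eps_t)=w_t .
\]
Moreover, $\hat C(0;\nu)\cp\Sigma(\nu)$.
\end{proposition}

\begin{proposition}\label{prop:clt}
Assume {\rm(A0)--(A3)}, and let $\zeta_n$ stack the vectors
$Z_{ns+\nu}\otimes\eps_{ns+\nu}$, $\nu=1,\dots,s$. Then the series
$\Psi=\sum_{h\in\mathbb Z}\E(\zeta_0\zeta_{-h}^\top)$ converges absolutely, and
\[
N^{-1/2}\sum_{n=0}^{N-1}\zeta_n\cd\cN(0,\Psi).
\]
\end{proposition}

They are proved in Appendices~\ref{app:factor} and~\ref{app:clt}. Together they
give the main theorem, as shown in Appendix~\ref{app:main}.

\begin{theorem}[\citealp{BMU24}, Theorems 4.1 and 4.2]\label{thm:main}
Assume {\rm(A0)--(A3)}. For the unconstrained and for the constrained estimator,
as $N\to\infty$,
\[
\sqrt N\,\hat c\cd\cN_{sd^2M}(0,\Delta),\qquad
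\sqrt N\,\hat r\cd\cN_{sd^2M}(0,D^{-1}\Delta D^{-1}),
\]
where $\Delta$ has the blocks
\begin{equation}\label{Delta}
\Delta_{\nu\nu'}=\Lambda_{\nu\nu'}(w,w)
=V_{\nu\nu'}+B(\nu)\Theta_{\nu\nu'}B^\top(\nu')
+B(\nu)G_{\nu\nu'}+G_{\nu'\nu}^\top B^\top(\nu').
\end{equation}
All the series involved converge absolutely. In particular,
\[
\sqrt N\,\hat c(\nu)\cd\cN(0,\Delta_{\nu\nu}),\qquad
\sqrt N\,\hat r(\nu)\cd\cN\bigl(0,D^{-1}(\nu)\Delta_{\nu\nu}D^{-1}(\nu)\bigr),
\]
and $\Delta_{\nu\nu}=V_{\nu\nu}$ if $p(\nu)=0$.
\end{theorem}

\begin{remark}
In \citet{BMU24}, the last term of \eqref{Delta} is printed with
$G_{\nu\nu'}^\top$. The indices have to be interchanged: in the unconstrained
case the printed product is not defined when $p(\nu)\ne p(\nu')$. We have also
removed a stray factor $R(\nu)$ from their constrained formula. Likewise, in
Theorem~\ref{thm:port} the block $\Delta_{\nu\nu'}$ is normalized on the right
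by $J^{-1/2}(\nu')$. These misprints do not affect the statements for a single
season.
\end{remark}

\begin{remark}
Applied to the unconstrained fit, Proposition~\ref{prop:factor} shows that the
usual residual covariance matrix is an admissible choice of $\tilde\Sigma(\nu)$.
The feasible constrained estimator is therefore covered.
\end{remark}

\begin{remark}\label{rem:notmixing}
A CLT for strongly mixing sequences cannot be applied directly to $(\zeta_n)$,
or even to $(X_t\otimes\eps_t)$. Adapting the example of \citet{A84}, take
$d=s=1$ and $Y_t=Y_{t-1}/2+\eps_t$, where the $\eps_t$ are independent symmetric
signs. Then (A0)--(A3) hold. The product $S_t=Y_{t-1}\eps_t$ satisfies
$|S_t|\le2$ and $|S_{t+1}|=|Y_t\eps_t|=1+S_t/2$. Thus the nonconstant variable
$S_0$ is a function of $S_h$ for every $h\ge1$, and $(S_t)$ is not strongly
mixing.
\end{remark}

\subsection{Limit law of the portmanteau statistics}

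The statistic for season $\nu$ and its Ljung--Box--McLeod version are
\[
Q_M(\nu)=N\hat c^\top(\nu)\hat J^{-1}(\nu)\hat c(\nu),\qquad
Q_M^*(\nu)=N\hat c^\top(\nu)P_N^{1/2}(\nu)\hat J^{-1}(\nu)P_N^{1/2}(\nu)\hat c(\nu).
\]
The diagonal matrix $P_N(\nu)$ multiplies the entries at lag $h$ by
$N/\{N-\lfloor(h-\nu+s)/s\rfloor\}$; any other factors tending to one would do.
The global statistics are $Q_M=\sum_\nu Q_M(\nu)$ and
$Q_M^*=\sum_\nu Q_M^*(\nu)$. The null hypothesis of uncorrelated errors is part
of (A0).

\begin{theorem}[\citealp{BMU24}, Theorems 4.3 and 4.4]\label{thm:port}
Assume {\rm(A0)--(A3)}, and let $\eta_1,\eta_2,\dots$ be independent standard
normal variables. For the unconstrained and for the constrained estimator:
\begin{enumerate}
\item[(i)] $Q_M(\nu)$ and $Q_M^*(\nu)$ converge in distribution to
$\sum_{i=1}^{d^2M}\mu_i(\nu)\eta_i^2$, where the $\mu_i(\nu)$ are the
eigenvalues of $J^{-1/2}(\nu)\Delta_{\nu\nu}J^{-1/2}(\nu)$;
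\item[(ii)] $Q_M$ and $Q_M^*$ converge in distribution to
$\sum_{i=1}^{sd^2M}\mu_i\eta_i^2$, where the $\mu_i$ are the eigenvalues of
$J^{-1/2}\Delta J^{-1/2}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:port} for the proof.

\section{Conclusion}\label{sec:concl}

The limit laws of the residual autocovariances, the residual autocorrelations
and the portmanteau statistics of a weak PVAR model all follow from the identity
\eqref{exact} and the martingale decomposition \eqref{cob}. Seasons and linear
constraints affect only the matrix in the identity. Strong mixing is used once,
to obtain the bound \eqref{proj}. The moving average is never truncated, so
there is no second limit to interchange with $N\to\infty$. We have not
reconsidered the estimation of $\Delta$ or the power of the tests, for which we
refer to \citet{BMU24}.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop:factor}}\label{app:factor}

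By (A0) and \eqref{ma}, $\E(Y_{t'}\eps_t^\top)$ equals $0$ for $t'<t$ and
$\Sigma(\nu)$ for $t'=t$. It follows that $\Omega(\nu)$ is nonsingular: if $a_k$
is the first nonzero block of a vector $a\neq0$, then
$\E(a^\top X_t\,\eps_{t-k}^\top)=a_k^\top\Sigma(\nu-k)\ne0$, so $a^\top X_t$ is
not almost surely zero. The ergodic theorem gives
\[
\av{ZZ^\top}\to\E(Z_tZ_t^\top),\qquad \av{Z\otimes\eps}\to0
\qquad\text{almost surely.}
\]
Since $X_t$ is a subvector of $Z_t$, we get $\hat H(\nu)\cp H(\nu)$ and, by
\eqref{normal}, $\hat\beta(\nu)\cp\beta(\nu)$ for every season.

Now fix $\nu$ and drop it from the matrices. By \eqref{pvar} and the choice of
$L$,
\[
X_t=\Pi Z_t,\qquad u_t=AZ_t,\qquad
\hat u_t:=(\hat\eps_{t-1}^\top,\dots,\hat\eps_{t-M}^\top)^\top=\hat AZ_t .
\]
Here $\Pi$ selects coordinates. The $h$th block row of $A$ has $I_d$ in position
$h$, the matrix $-\Phi_k(\nu-h)$ in position $h+k$ for $1\le k\le p(\nu-h)$, and
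zeros elsewhere. The matrix $\hat A$ is the same with estimated coefficients, so
$\hat A\cp A$.

Take the Kronecker product of $\hat u_t$ with
$\hat\eps_t=\eps_t-(X_t^\top\otimes I_d)R(\hat\xi-\xi)$, average, and insert
\eqref{normal}. This gives the exact identity
\begin{equation}\label{exact}
\av{\hat u\otimes\hat\eps}=\hat T\av{Z\otimes\eps},\qquad
\hat T=\hat A\otimes I_d-
\bigl\{(\hat A\av{ZX^\top})\otimes I_d\bigr\}R\hat H(\Pi\otimes I_d).
\end{equation}
Every factor in $\hat T$ converges, and $A\,\E(Z_tX_t^\top)=\E(u_tX_t^\top)$.
Hence
\[
\hat T\cp T=A\otimes I_d+BH(\Pi\otimes I_d),
\]
and $T(Z_t\otimes\eps_t)=w_t$ by \eqref{w}. Similarly,
$\av{\hat u\hat u^\top}=\hat A\av{ZZ^\top}\hat A^\top\cp\E(u_tu_t^\top)$, whose
first diagonal block is $\Sigma(\nu-1)$.

Finally, $\hat c(\nu)$ differs from $\av{\hat u\otimes\hat\eps}$, and
$\hat C(0;\nu-1)$ from the first diagonal block of $\av{\hat u\hat u^\top}$, by
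a bounded number of end terms. Each is $N^{-1}$ times a product of two residuals.
It is $O_{\mathbb P}(N^{-1})$, because the estimated coefficients converge and
$\sup_t\E\|Y_t\|^2<\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:clt}}\label{app:clt}

By the Cram\'er--Wold device, it suffices to study $f_n=\lambda^\top\zeta_n$ for
an arbitrary fixed vector $\lambda$. Let $r=2+\kappa$ and $q=r/(r-1)$.

\subsubsection*{Step 1: the conditional expectations are summable}

By \eqref{ma}, $f_n=\sum_{k\ge1}f_{n,k}$, where $f_{n,k}$ is a linear
combination of the entries of $\eps_{ns+\nu-k}\otimes\eps_{ns+\nu}$,
$\nu=1,\dots,s$, with coefficients bounded by $C\rho^k$. The variable $f_{n,k}$
is $\cF^{n-k}$-measurable and is centered by (A0). By (A3) and the
Cauchy--Schwarz inequality, $\|f_{n,k}\|_r\le C\rho^k$. In particular,
$f_n\in L^r$.

For $n>k$, duality and the covariance inequality give
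\[
\|\E(f_{n,k}\mid\cF_0)\|_q=\sup_U|\E(Uf_{n,k})|
\le C\rho^k\alpha(n-k)^{\kappa/(2+\kappa)},
\]
where $U$ ranges over the $\cF_0$-measurable variables with $\|U\|_r\le1$. For
$n\le k$, the left side is at most $\|f_{n,k}\|_r\le C\rho^k$, since $q\le r$.
Therefore
\begin{equation}\label{proj}
\sum_{n\ge1}\|\E(f_n\mid\cF_0)\|_q
\le C\sum_{k\ge1}\rho^k\Bigl(k+\sum_{h\ge1}\alpha(h)^{\kappa/(2+\kappa)}\Bigr)
<\infty .
\end{equation}
By H\"older's inequality, $\sum_{n\ge1}|\E(Uf_n)|<\infty$ for every
$\cF_0$-measurable $U\in L^r$. Taking for $U$ and $f_n$ coordinates of $\zeta_0$
and $\zeta_n$, we see that the series $\Psi$ converges absolutely.

\subsubsection*{Step 2: the martingale decomposition}

By \eqref{proj}, the series $g_n=\sum_{h\ge1}\E(f_{n+h}\mid\cF_n)$ converges in
$L^q$, and $\E(f_n+g_n\mid\cF_{n-1})=g_{n-1}$. Hence
\[
m_n=f_n+g_n-g_{n-1}
\]
is an integrable, stationary and ergodic martingale difference sequence, and
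\begin{equation}\label{cob}
\frac1{\sqrt N}\sum_{n=0}^{N-1}f_n
=\frac1{\sqrt N}\sum_{n=0}^{N-1}m_n+\frac{g_{-1}-g_{N-1}}{\sqrt N}.
\end{equation}
The last term tends to zero in probability, because all the $g_n$ have the same
law. H\"older's inequality also shows that $f_1g_1$ is integrable and that
\[
\E(f_1^2+2f_1g_1)=\E f_1^2+2\sum_{h\ge1}\E(f_1f_{1+h})=\lambda^\top\Psi\lambda .
\]
In view of the martingale CLT, it remains to prove that
\begin{equation}\label{var}
\E m_1^2=\E(f_1^2+2f_1g_1).
\end{equation}

\subsubsection*{Step 3: the variance of the martingale difference}

If $g_0$ were square integrable, \eqref{var} would follow by squaring the
identity $g_0+m_1=g_1+f_1$. In general, we replace the square by
\[
\varphi_a(x)=\begin{cases}x^2,&|x|\le a,\\ 2a|x|-a^2,&|x|>a,\end{cases}
\qquad a>0 .
\]
The derivative $\varphi_a'$ is bounded, so every term below is integrable. We
have $\E\varphi_a(g_0)=\E\varphi_a(g_1)$ by stationarity, and
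$\E\{\varphi_a'(g_0)m_1\}=0$ because $\E(m_1\mid\cF_0)=0$. Thus
\[
\E\bigl\{\varphi_a(g_0+m_1)-\varphi_a(g_0)-\varphi_a'(g_0)m_1\bigr\}
=\E\bigl\{\varphi_a(g_1+f_1)-\varphi_a(g_1)\bigr\}.
\]
Let $a\uparrow\infty$. Since
$\varphi_a'(x)=2\int_0^x\mathbf 1_{\{|y|<a\}}\,dy$, the integrand on the left
equals
\[
2m_1^2\int_0^1(1-v)\,\mathbf 1_{\{|g_0+vm_1|<a\}}\,dv,
\]
which is nonnegative and increases to $m_1^2$. The integrand on the right tends
to $f_1^2+2f_1g_1$. Since $|\varphi_a'(x)|\le2|x|$, it is dominated by the
integrable variable $2|f_1|(|f_1|+|g_1|)$. Monotone convergence on the left and
dominated convergence on the right give \eqref{var}, and in particular
$\E m_1^2<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mathcal T=\diag\{T(1),\dots,T(s)\}$. The two propositions and Slutsky's
lemma give $\sqrt N\,\hat c\cd\cN(0,\mathcal T\Psi\mathcal T^\top)$. The vector
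$\mathcal T\zeta_n$ stacks $w_{ns+1},\dots,w_{ns+s}$, so the $(\nu,\nu')$ block
of $\mathcal T\Psi\mathcal T^\top$ is $\Lambda_{\nu\nu'}(w,w)$.

Both $W_{1,ns+\nu}$ and $W_{2,ns+\nu}$ are fixed linear functions of $\zeta_n$,
so the series $\Theta_{\nu\nu'}$, $G_{\nu\nu'}$ and $V_{\nu\nu'}$ converge
absolutely. Formula \eqref{Delta} follows from \eqref{w} by bilinearity, since
$\Lambda_{\nu\nu'}(W_2,W_1)=G_{\nu'\nu}^\top$.

By Proposition~\ref{prop:factor}, $\hat J(\nu)\cp J(\nu)$ and
$\hat D(\nu)\cp D(\nu)$, and both limits are positive definite. Slutsky's lemma
now gives the limit of $\sqrt N\,\hat r$. \qed

\subsection{Proof of Theorem~\ref{thm:port}}\label{app:port}

The vectors $\sqrt N\,\hat J^{-1/2}(\nu)\hat c(\nu)$, stacked over $\nu$,
converge in distribution to $\cN(0,J^{-1/2}\Delta J^{-1/2})$. The same is true
with $P_N^{1/2}(\nu)\hat c(\nu)$ in place of $\hat c(\nu)$, since
$P_N(\nu)\to I$. The global statistics are the squared norms of these stacked
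vectors, and the seasonal statistics are the squared norms of their blocks. By
an orthogonal change of basis, the squared norm of a centered normal vector has
the law of $\sum_i\mu_i\eta_i^2$, where the $\mu_i$ are the eigenvalues of its
covariance matrix. The continuous mapping theorem gives (i) and (ii). \qed

\end{document}
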